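\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers,compress]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}

\title{The Exact Decay Exponent of Hamming Profile Causal Effects\\ in Graphon Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A profile causal effect compares the probabilities that two potential outcomes fall in the same metric ball. For networks under the Hamming or Frobenius metric these probabilities determine the outcome law, but that fact does not say whether an effect is large enough to be seen. We find its size for exchangeable networks on $N$ nodes, generated by possibly random graphons with edge probabilities of order $N^{-\gamma}$, $0\le\gamma\le1$. We assume nondegenerate edge noise, a degree variance that is either zero or bounded below, and, for $\gamma=0$, a weak arithmetic condition on the degrees. The largest effect over all anchor graphs and radii is then $N^{-\kappa+o(1)}$, where $\kappa$ is the minimum of an explicit combinatorial cost over the motifs whose expected density the treatment changes. For dense networks, the effect stays away from zero exactly when treatment changes the joint law of the degree distribution, the spectrum, and the path densities. For sparse networks, only the edge density and the degree variance survive. An explicit random anchor attains the exponent. Anchors selected among observed networks can be polynomially worse: for one dense change in community structure they give effects of at most $N^{-3/2+o(1)}$, while constructed anchors give effects of order one.
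\end{abstract}

\section{Introduction}
\label{sec:intro}

Many interventions act on the organization of a network. A village program may close triangles or build bridges between groups while leaving the number of ties unchanged. To study outcomes of this kind without choosing a scalar summary, \citet{song2026} introduced the \emph{profile causal effect}
\[
\Delta(\omega,t)=\Pr\{d(\omega,Y(1))\le t\}-\Pr\{d(\omega,Y(0))\le t\},
\]
indexed by an anchor $\omega$ and a radius $t$. They give doubly robust simultaneous bands for it. One of their benchmarks changes the motif and bridge structure of social networks, compared by the Frobenius distance between adjacency matrices. Its power depends on the anchors, and they leave a sharper theory for discrete outcome spaces open.

On graphs with $N$ nodes, separation of laws is immediate, since balls of radius zero are single graphs. The useful questions are quantitative. Which structural changes produce a profile effect large enough to estimate? Which anchors reveal them? Is anything lost when anchors are picked from a pilot sample, as the default rule of \citet{song2026} does?

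We answer these questions for exchangeable networks with edge probabilities of order $N^{-\gamma}$. To each motif $H$ we attach two half-integers $\kappa_0(H)$ and $\kappa_1(H)$, which can be read from a drawing of $H$. Under the regularity conditions (A1)--(A3) of Section~\ref{sec:framework},
\begin{equation}\label{eq:intro}
\sup_{\omega,t}|\Delta(\omega,t)|=N^{-\kappa+o(1)},
\qquad
\kappa=\min_H\{(1-\gamma)\kappa_0(H)+\gamma\kappa_1(H)\},
\end{equation}
where the minimum runs over the motifs whose expected density differs between the arms. The cost $\kappa_0$ measures branching. It is zero for stars, paths, and cycles, one for two triangles joined by a bridge, and two for a four-clique.

The upper bound in \eqref{eq:intro} is the main difficulty. It concerns all $2^{\binom N2}$ anchors at once. In the dense case the distance to an anchor need not be asymptotically normal, and two such distance laws must be shown to agree to an arbitrarily high polynomial order.

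The paper has three contributions.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{The exact exponent.} We prove \eqref{eq:intro} under (A1)--(A3), from dense networks down to bounded average degree. As a consequence, we identify the effects that do not vanish as the network grows.
\item \textbf{Anchors that attain it.} For every motif we construct a random anchor that isolates its density. Under the same conditions and with a known propensity score, these anchors give a consistent test from $N^{2\kappa+\varepsilon}$ units.
\item \textbf{The cost of observed anchors.} Suppose in addition that degrees are heterogeneous and, in the dense case, nonlattice. Then no selection from a subexponential pilot sample does better than the exponent $\min_H\kappa_1(H)$, which is the exponent for bounded average degree.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Distance profiles.}
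Ball probabilities underlie the metric statistics of \citet{dubey2024}, ball divergence~\citep{pan2018}, and the causal framework of \citet{song2026}. \citet{vandelft2026} studies when they determine a law, and \citet{betken2025} give quantitative bounds for interpoint distances under volume growth and smoothness conditions. Here the space grows with $N$, determination is automatic, and the question is the size of the largest discrepancy.

\paragraph{Distance-based tests in high dimension.}
For vectors with many weakly dependent coordinates, distance and kernel tests respond mainly to moments of low order~\citep{zhu2021}, and higher moments enter as the sample size increases~\citep{yan2023}. These are the closest statistical precedents. Their statistics average over observed anchors. We optimize over all anchors, and the hierarchy is indexed by motifs. Tests that see the whole graph can use subgraph counts directly; see \citet{dan2026} for the unaligned two-sample problem.

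\paragraph{Fluctuations of graph statistics.}
The distance to an anchor is a weighted generalized $U$-statistic. First-order limits of related statistics are known~\citep{janson1991,major1994}, and the role of cycles and spectra in such limits is familiar~\citep{bhattacharya2017}. \citet{zhang2022} obtain an Edgeworth correction for network moments and observe that edge noise smooths their distribution, an effect we also use. We are not aware of an earlier comparison to all orders that is uniform in the weights, or of a matching lower bound. Our expansion combines Lindeberg replacement~\citep{mossel2010}, iterated in the spirit of \citet{gotze1985}, with the cumulant bound of \citet{feray2016}.

\paragraph{Homomorphism densities.}
Equality of densities over a class of graphs often has a structural meaning~\citep{lovasz2012,dvorak2010,dell2018}. Our result identifies the classes that belong to distance profiles. We use the subdivision argument of \citet{borgs2010} to pass from graphs to multigraphs.

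\section{Preliminaries}
\label{sec:prelim}

Let $\Omega_N$ be the set of simple graphs on $[N]=\{1,\dots,N\}$, with the Hamming distance $d(\omega,y)=\sum_{i<j}|\omega_{ij}-y_{ij}|$. The Frobenius distance between adjacency matrices is $\sqrt{2d}$ and has the same balls.

A \emph{graphon} is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its degree function is $D(u)=\int W(u,u')\,du'$, and its degree distribution $\nu$ is the law of $D(U)$ for uniform $U$. We write
\begin{equation}\label{eq:hoeffding}
W(u,u')=p+f(u)+f(u')+g(u,u'),\qquad p=\textstyle\int D,\quad f=D-p,\quad \tau^2=\int f^2 .
\end{equation}
Then $|f|\le1$, $|g|\le2$, and $g$ integrates to zero in each argument. Put $\chi(v)=\int e^{\ii vf(u)}du$ and $\Lambda=\{v:|\chi(v)|=1\}$. The group $\Lambda$ is $\mathbb R$ if $\tau=0$, is $\{0\}$ if $\nu$ is nonlattice, and is infinite cyclic otherwise.

A \emph{motif} is a finite simple graph $H$ without isolated vertices. It need not be connected. It has $v(H)$ vertices and $e(H)$ edges, and its density is
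\[
t(H,W)=\int\prod_{xy\in E(H)}W(u_x,u_y)\prod_x du_x .
\]

\begin{definition}[Motif cost]\label{def:cost}
Let $F$ be a loopless multigraph without isolated vertices. A vertex is a \emph{leaf} if it has degree one, and is \emph{inner} otherwise. Let $\ell_x$ be the number of edges from $x$ to leaves, and $k_x$ the number of its other edges. Define
\[
\kappa_0(F)=\frac12\sum_x\bigl(k_x+\min\{\ell_x,2\}-2\bigr)_+,
\qquad
\kappa_1(F)=\sum_{C}\Bigl(\frac32e(C)-v(C)\Bigr)_+,
\]
where $C$ runs over the components of $F$, and set $\kappa_\gamma=(1-\gamma)\kappa_0+\gamma\kappa_1$.
\end{definition}

Costs add over disjoint unions. Table~\ref{tab:cost} lists some values.

\begin{table}[ht]
\centering
\caption{Costs of some connected motifs. A wedge is a path with two edges.}
\label{tab:cost}
\smallskip
\begin{tabular}{@{}lcc@{}}
\toprule
Motif & $\kappa_0$ & $\kappa_1$\\
\midrule
Edge or wedge & $0$ & $0$\\
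Star or path with $j\ge3$ edges & $0$ & $j/2-1$\\
Cycle of length $j$ & $0$ & $j/2$\\
Triangle with a pendant edge & $1/2$ & $2$\\
Two triangles joined by a bridge & $1$ & $9/2$\\
Clique on $j\ge3$ vertices & $j(j-3)/2$ & $j(3j-7)/4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Causal Framework}
\label{sec:framework}

\paragraph{Setup.}
Each of $n$ independent, identically distributed units has covariates $X$, a treatment $A\in\{0,1\}$, and potential networks $Y(0),Y(1)\in\Omega_N$. We observe $Y=Y(A)$. Conditional exchangeability and positivity identify $\Delta$~\citep{song2026}. Its size depends only on the two marginal laws, which we model as follows.

Fix $\gamma\in[0,1]$ and put $\rho=N^{-\gamma}$. In arm $a$ the unit has a graphon $W_a$. It may be random, for instance through $X$, and its law does not depend on $N$. Given $W_a$, draw independent uniform variables $U_1,\dots,U_N$, and join each pair $i<j$ independently with probability $\rho W_a(U_i,U_j)$. For $\gamma=0$, every exchangeable law that is consistent under deletion of nodes has this form~\citep{diaconis2008}.

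\paragraph{Regularity.}
There are constants $\eta>0$ and $L<\infty$ such that the following hold almost surely in both arms.
\begin{itemize}[leftmargin=*,label={}]
\item (A1) \textit{Edge noise}: $\iint W(1-W)\ge\eta$.
\item (A2) \textit{Degree variance}: either $\tau=0$ or $\tau\ge\eta$.
\item (A3) \textit{Degree arithmetic, required only if $\gamma=0$}: for all real $v$,
\[
1-|\chi(v)|^2\ge\eta(1+|v|)^{-L}\min\{1,\dist(v,\Lambda)^2\}.
\]
\end{itemize}
For nonrandom graphons, (A1) excludes only those with values in $\{0,1\}$, and (A2) is automatic. Condition (A3) is a weak Cram\'er condition, in the sense of \citet{angst2017}, modified to allow lattices. For a nonrandom graphon it holds if $\nu$ is a point mass, is a lattice law, or has an absolutely continuous component. It also holds if two gaps between atoms of $\nu$ have an irrational, non-Liouville ratio. For block models it therefore holds for almost every choice of the degrees.

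\paragraph{The target.}
Let $m_a(H)=\E\,t(H,W_a)$, and let $\mathcal D=\{H:m_1(H)\ne m_0(H)\}$ be the set of \emph{affected motifs}. If $\mathcal D$ is empty, inclusion--exclusion shows that the two network laws agree for every $N$. We assume throughout that it is not empty, and set
\[
V(\omega)=\sup_{t\ge0}|\Delta(\omega,t)|,
\qquad
V_N=\max_{\omega\in\Omega_N}V(\omega),
\qquad
\kappa^*_\gamma=\min_{H\in\mathcal D}\kappa_\gamma(H).
\]
The minimum exists because $\kappa_0$ and $\kappa_1$ are nonnegative multiples of $1/2$.

\section{Effect Size and Design}
\label{sec:main}

\subsection{The Exponent over All Anchors and Radii}

\begin{theorem}[Exact exponent]\label{thm:main}
Under (A1)--(A3), for every $\gamma\in[0,1]$,
\[
V_N=N^{-\kappa^*_\gamma+o(1)}\qquad(N\to\infty).
\]
If $\kappa^*_\gamma=0$, then $\liminf_N V_N>0$.
\end{theorem}

The lower bound is proved in Appendix~\ref{app:lower} and the upper bound in Appendices~\ref{app:fourier}--\ref{app:dense}. The cost has a simple origin. Put $b_{ij}=1-2\omega_{ij}$ for $i\ne j$, and $r_i=\sum_{j\ne i}b_{ij}$. Then
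\begin{equation}\label{eq:S}
d(\omega,Y)=e(\omega)+S,\qquad S=\sum_{i<j}b_{ij}Y_{ij}.
\end{equation}
A motif enters the moments of $S$ through its signed copies in $b$, and summing over the position of a leaf produces a row sum $r_i$. Large row sums strengthen the signal, but they also add degree fluctuations to $S$. The cost records the best compromise. Since every $b_{ij}$ is $\pm1$, no anchor avoids the edge noise.

\begin{corollary}[Effects that survive]\label{cor:survive}
Assume (A1)--(A3).
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\gamma=0$. If the joint law of the degree distribution, the nonzero eigenvalues with multiplicity, and the path densities of $W_a$ depends on $a$, then $\liminf V_N>0$. Otherwise $V_N\le N^{-1/2+o(1)}$.
\item Let $\gamma>0$. If the joint law of $(p,\tau^2)$ depends on $a$, then $\liminf V_N>0$. Otherwise $V_N\le N^{-\gamma/2+o(1)}$.
\end{enumerate}
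\end{corollary}

\subsection{Anchor Design}
\label{subsec:design}

\paragraph{Motif anchors.}
Fix a motif $H$ with $2v(H)\le N$. Give each vertex $x$ a size $n_x\in[1,N]$ by the following rules.
\begin{itemize}[leftmargin=*]
\item An inner vertex with $\ell_x\le1$ has size $N$. Its leaf, if it has one, has size $(N/\rho)^{1/2}$.
\item An inner vertex with $\ell_x\ge2$ has size $1/\rho$. Each of its leaves has size $N$.
\item The two ends of an isolated edge have sizes $\rho^{-1/2}$ and $N$.
\end{itemize}
Choose disjoint sets $B_x\subset[N]$ with $|B_x|=\lceil n_x/(2v(H))\rceil$. For each node $i\in B_x$, draw signs $(s_{i,h})$, indexed by the edges $h$ of $H$ at $x$, uniformly among the sign vectors with product one. Draw a uniform sign $\xi_h$ for each edge of $H$. Put
\[
b_{ij}=\xi_h\,s_{i,h}\,s_{j,h}\qquad\text{for }h=xy,\ i\in B_x,\ j\in B_y,
\]
and give every other pair a uniform sign. All these draws are independent of each other and of the data. The \emph{motif anchor} $\omega_H$ is the graph with entries $(1-b_{ij})/2$. It depends on $H$, $N$, and $\gamma$, but not on the graphons.

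\begin{theorem}[Motif anchors]\label{thm:anchors}
For every $H\in\mathcal D$ and $\varepsilon>0$ there is $c>0$ such that, for all $N\ge2v(H)$,
\[
\E\,V(\omega_H)\ge c\,N^{-(1+\varepsilon)\kappa_\gamma(H)}.
\]
None of (A1)--(A3) is needed.
\end{theorem}

\paragraph{Observed anchors.}
The medoid MaxMin rule selects anchors among pilot outcomes, and so does any signal-based rule whose candidates are pilot outcomes. When degrees are heterogeneous, these graphs have large row sums. Let
\[
\mathcal A_N=\Bigl\{\omega\in\Omega_N:\sum_i r_i^2\ge\eta^2N^3\Bigr\}.
\]

\begin{theorem}[Observed anchors]\label{thm:pilot}
Assume (A1)--(A3). Suppose that almost surely $\tau\ge\eta$ in both arms and, if $\gamma=0$, also $\Lambda=\{0\}$. Then
\[
\max_{\omega\in\mathcal A_N}V(\omega)\le N^{-\kappa_1^*+o(1)}.
\]
A pilot sample of $e^{o(N)}$ observed networks lies entirely in $\mathcal A_N$ with probability tending to one.
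\end{theorem}

The exponent in this bound does not depend on $\gamma$. It applies even to an oracle that knows both laws and picks the best pilot network and the best radius.

\subsection{Consequences for Testing}

For a finite grid $\mathcal G$ of anchor--radius pairs, \citet{song2026} evaluate a design by the Gaussian power
\[
\mathcal P(\mathcal G)=\Pr\Bigl\{\max_{(\omega,t)\in\mathcal G}\Bigl|Z(\omega,t)+\frac{\sqrt n\,\Delta(\omega,t)}{\sigma(\omega,t)}\Bigr|>c_{1-\alpha}\Bigr\}.
\]
Here $\sigma$ is the standard deviation of the score, $Z$ is a centered Gaussian vector with unit variances, and $c_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\max|Z|$.

\begin{corollary}[Number of units]\label{cor:test}
Assume (A1)--(A3), fix $\varepsilon>0$ and $\alpha\in(0,1)$, and let $N\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\sigma$ is bounded below on $\mathcal G$, uniformly in $N$, and $n\log(2|\mathcal G|)\le N^{2\kappa^*_\gamma-\varepsilon}$, then $\limsup\mathcal P(\mathcal G)\le\alpha$. Under the conditions of Theorem~\ref{thm:pilot}, for anchors in $\mathcal A_N$, the same holds with $\kappa^*_1$ in place of $\kappa^*_\gamma$.
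\item Suppose conditional exchangeability holds, and the propensity score is known and uniformly bounded away from zero and one. Let $\mathcal M$ be a fixed finite set of motifs that contains a minimizer in the definition of $\kappa^*_\gamma$. There is a level-$\alpha$ max test of $\Delta\equiv0$, based on $\lceil N^\varepsilon\rceil$ motif anchors for each $H\in\mathcal M$, whose power tends to one if $n\ge N^{2\kappa^*_\gamma+\varepsilon}$.
\end{enumerate}
\end{corollary}

This difficulty comes from the use of ball probabilities. When $\gamma=0$, the empirical density of an affected motif $H$ is a bounded scalar outcome whose average treatment effect is $m_1(H)-m_0(H)$ for every $N\ge v(H)$.

\section{Examples}
\label{sec:examples}

\begin{example}[Community structure]\label{ex:community}
Give each node a uniform activity $u\in[0,1]$ and an independent uniform group label $s=\pm1$, and let
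\[
W_a\bigl((u,s),(u',s')\bigr)=\frac12+\frac{u+u'-1}8+(2a-1)\frac{ss'}8 .
\]
Treatment turns a preference for the other group into a preference for one's own. The degree distribution is uniform on an interval, so all our conditions hold. In the expansion of $t(H,W_a)$, a term can depend on $a$ only if the edges that carry $ss'$ form a subgraph with even degrees and an odd number of edges. Every affected motif therefore contains an odd cycle and has $\kappa_1\ge3/2$. The triangle is affected, so $\kappa^*_\gamma=3\gamma/2$.

For dense networks, triangle anchors give an effect of order one. Observed anchors give at most $N^{-3/2+o(1)}$. On grids of such anchors with polynomial size and variances bounded below, the Gaussian power stays at the nominal level even with $N^{3-\varepsilon}$ units.
\end{example}

\begin{example}[Cliques]\label{ex:clique}
Let $A_0$ and $A_1$ be the step graphons of the Shrikhande graph and the $4\times4$ rook's graph, and let $W_a=1/4+A_a/2$. The two graphs are strongly regular with the same parameters. They have equal homomorphism counts from all graphs of treewidth at most two~\citep{dvorak2010,dell2018}, but only the second contains $K_4$. Thus $K_4$ is affected, and every affected motif contains a subdivision of $K_4$. Such a motif has four vertices with $k_x\ge3$, and a component with $e\ge6$ and $e-v\ge2$. Hence $\kappa^*_\gamma=2+3\gamma$. Even for dense networks, the largest difference between ball probabilities is $N^{-2+o(1)}$.
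\end{example}

\begin{example}[Arbitrarily large exponents]
Deleting the vertices that contribute to $\kappa_0(H)$ leaves only paths, cycles, stars, and isolated vertices. So $H$ has treewidth at most $2\kappa_0(H)+2$. For each $k$ there are nonisomorphic graphs of equal order with equal homomorphism counts from all graphs of treewidth at most $k$~\citep{cai1992,dvorak2010}. The construction of Example~\ref{ex:clique} turns them into block models with lattice degrees and $(k-1)/2\le\kappa^*_0<\infty$.
\end{example}

\section{Discussion and Limitations}
\label{sec:discussion}

Under our conditions, Hamming profiles of large exchangeable networks retain a short list of features at first order. Every other effect is attenuated by a power of $N$ that Definition~\ref{def:cost} computes. For design, the results suggest adding constructed anchors to a grid of observed ones. When a particular motif of high cost is of interest, it is better to count it.

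The theorem determines the exponent and leaves a factor $N^{o(1)}$ unresolved. It is asymptotic, and makes no prediction for networks of a given small size. We do not know whether (A2) or (A3) can be removed. Part (i) of Corollary~\ref{cor:test} concerns the Gaussian power of the max test and is not a lower bound for every procedure.

Exchangeability is natural when node labels carry no meaning across units. It does not describe connectomes registered to a common atlas. We treat anchors that are graphs, one at a time. Weighted anchors, joint distances to several anchors, Laplacian metrics, and distances minimized over node alignments can behave differently.

\begin{thebibliography}{99}
\small
\bibitem[Song and Zhang(2026)]{song2026} Z.~Song and Z.~Zhang. Causal inference in metric spaces via distance profiles. arXiv:2610.33491, 2026.
\bibitem[Dubey et~al.(2024)]{dubey2024} P.~Dubey, Y.~Chen, and H.-G.~M\"uller. Metric statistics: exploration and inference for random objects with distance profiles. \emph{Ann. Statist.}, 52, 2024.
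\bibitem[Pan et~al.(2018)]{pan2018} W.~Pan, Y.~Tian, X.~Wang, and H.~Zhang. Ball divergence: nonparametric two sample test. \emph{Ann. Statist.}, 46, 2018.
\bibitem[van Delft(2026)]{vandelft2026} A.~van Delft. Geometric and measure-theoretic characterizations of the measure-determining property of balls in metric spaces. arXiv:2610.25698, 2026.
\bibitem[Betken et~al.(2025)]{betken2025} A.~Betken, A.~Marjanovic, and K.~Proksch. Extending characterizations of multivariate laws via distance distributions. arXiv:2511.04870, 2025.
\bibitem[Zhu and Shao(2021)]{zhu2021} C.~Zhu and X.~Shao. Interpoint distance based two sample tests in high dimension. \emph{Bernoulli}, 27, 2021.
\bibitem[Yan and Zhang(2023)]{yan2023} J.~Yan and X.~Zhang. Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. \emph{Biometrika}, 110, 2023.
\bibitem[Dan(2026)]{dan2026} S.~Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503, 2026.
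\bibitem[Janson and Nowicki(1991)]{janson1991} S.~Janson and K.~Nowicki. The asymptotic distributions of generalized $U$-statistics with applications to random graphs. \emph{Probab. Theory Related Fields}, 90, 1991.
\bibitem[Major(1994)]{major1994} P.~Major. Asymptotic distributions for weighted $U$-statistics. \emph{Ann. Probab.}, 22, 1994.
\bibitem[Bhattacharya et~al.(2017)]{bhattacharya2017} B.~B.~Bhattacharya, P.~Diaconis, and S.~Mukherjee. Universal limit theorems in graph coloring problems with connections to extremal combinatorics. \emph{Ann. Appl. Probab.}, 27, 2017.
\bibitem[Zhang and Xia(2022)]{zhang2022} Y.~Zhang and D.~Xia. Edgeworth expansions for network moments. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Mossel et~al.(2010)]{mossel2010} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.}, 171, 2010.
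\bibitem[G\"otze(1985)]{gotze1985} F.~G\"otze. Asymptotic expansions in functional limit theorems. \emph{J. Multivariate Anal.}, 16, 1985.
\bibitem[F\'eray et~al.(2016)]{feray2016} V.~F\'eray, P.-L.~M\'eliot, and A.~Nikeghbali. \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer, 2016.
\bibitem[Lov\'asz(2012)]{lovasz2012} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.
\bibitem[Dvo\v r\'ak(2010)]{dvorak2010} Z.~Dvo\v r\'ak. On recognizing graphs by numbers of homomorphisms. \emph{J. Graph Theory}, 64, 2010.
\bibitem[Dell et~al.(2018)]{dell2018} H.~Dell, M.~Grohe, and G.~Rattan. Lov\'asz meets Weisfeiler and Leman. In \emph{ICALP}, 2018.
\bibitem[Borgs et~al.(2010)]{borgs2010} C.~Borgs, J.~Chayes, and L.~Lov\'asz. Moments of two-variable functions and the uniqueness of graph limits. \emph{Geom. Funct. Anal.}, 19, 2010.
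\bibitem[Diaconis and Janson(2008)]{diaconis2008} P.~Diaconis and S.~Janson. Graph limits and exchangeable random graphs. \emph{Rend. Mat. Appl.}, 28, 2008.
\bibitem[Angst and Poly(2017)]{angst2017} J.~Angst and G.~Poly. A weak Cram\'er condition and application to Edgeworth expansions. \emph{Electron. J. Probab.}, 22, 2017.
\bibitem[Cai et~al.(1992)]{cai1992} J.-Y.~Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.
\bibitem[Janson(1997)]{janson1997} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Chernozhukov et~al.(2015)]{cck2015} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields}, 162, 2015.
\end{thebibliography}

\appendix

\section{Motif Costs and the Lower Bound}
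\label{app:lower}

To \emph{split} a vertex is to replace it by two vertices and divide its edges between them, each receiving at least one.

\begin{lemma}[Properties of the cost]\label{lem:cost}
Let $F$ be as in Definition~\ref{def:cost}, with $e'$ edges between inner vertices. Then
\begin{equation}\label{eq:product}
N^{-\kappa_\gamma(F)}=N^{-(1+\gamma/2)e'}\prod_{x\text{ inner}}z(\ell_x),
\qquad
z(\ell)=\begin{cases}N^{1-\ell/2},&\ell\le1,\\ N^{-\gamma(\ell-2)/2},&\ell\ge2.\end{cases}
\end{equation}
Splitting a vertex does not increase $\kappa_\gamma$.
\end{lemma}

\begin{proof}
The exponents are affine in $\gamma$, so we check $\gamma=0$ and $\gamma=1$. Leaves contribute nothing to $\kappa_0$. Inner vertices satisfy $k_x+\min\{\ell_x,2\}\ge2$, and their $k_x$ sum to $2e'$. Hence $\kappa_0=e'-\sum_{x\text{ inner}}(1-\ell_x/2)_+$. A component other than a single edge has $3e/2-v\ge0$, and each of its leaves is attached to an inner vertex. Hence $\kappa_1=3e'/2+\sum_{x\text{ inner}}(\ell_x/2-1)$. This proves \eqref{eq:product}.

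The function $c(k,\ell)=(k+\min\{\ell,2\}-2)_+$ is nondecreasing in both arguments. It is superadditive, because $\min\{\ell_1,2\}+\min\{\ell_2,2\}\le\min\{\ell_1+\ell_2,2\}+2$. Also $c(k-1,\ell+1)\le c(k,\ell)$, which covers a neighbor of a newly created leaf. So a split does not increase $\kappa_0$. Finally, $\kappa_1$ equals $3e/2-v$ plus half the number of isolated edges. A split adds one vertex and at most two isolated edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchors}]
Write $e=e(H)$ and $\varsigma=N\sqrt\rho$. Let $\E_a$ denote expectation over both $\omega_H$ and $Y(a)$. In \eqref{eq:S},
\[
S=\sum_{h\in E(H)}\xi_hS_h+S_*,\qquad S_{h}=\sum_{i\in B_x,\,j\in B_y}s_{i,h}s_{j,h}Y_{ij}\quad(h=xy),
\]
where $S_*$ collects the remaining pairs.

\textit{One moment isolates the motif.} Averaging over the $\xi_h$ gives $\E_a[S^e\prod_h\xi_h]=e!\,\E_a\prod_hS_h$. A term of this product chooses a node of $B_x$ for each edge at $x$. At a given node, the product of the signs $s_{i,h}$ over a nonempty proper subset of the edges at $x$ has mean zero, and the full product is one. A term therefore survives only if all edges at $x$ choose the same node, for every $x$. Thus
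\[
\E_a\Bigl[(S/\varsigma)^e\prod_h\xi_h\Bigr]=e!\,m_a(H)\,(\sqrt\rho/N)^e\prod_x|B_x| .
\]
We have $|B_x|\asymp n_x$. An inner vertex, together with its leaves and their edges, contributes $z(\ell_x)$ to $(\sqrt\rho/N)^e\prod_xn_x$. An isolated edge contributes one. By \eqref{eq:product}, the displayed expectation differs between the arms by at least $cN^{-\kappa_\gamma(H)}$.

\textit{All moments of $S/\varsigma$ are bounded.} Fix $q\ge2$. The number of edges of $Y(a)$ among $m$ given pairs is dominated by a binomial $(m,\rho)$ variable, so its $L^q$ norm is at most $C_q(1+m\rho)$. For an inner vertex $x$ and a fixed edge $h$ at $x$, the signs $s_{i,h}$, $i\in B_x$, are independent and uniform. Condition on $Y$ and apply Khintchine's inequality, once for $S_*$ and twice for $S_h$ when both ends of $h$ are inner. These variables have $L^q$ norm at most $C\|e(Y)^{1/2}\|_q\le C\varsigma$. If $h$ joins an inner vertex $x$ to a leaf $y$, the same inequality gives $\|S_h\|_q\le C\sqrt{n_x}\,(1+n_y\rho)\le C\varsigma$, for both choices of sizes. For an isolated edge, $\|S_h\|_q\le C(1+n_xn_y\rho)\le C\varsigma$.

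\textit{From moments to balls.} Given the anchor, the two distribution functions of $S/\varsigma$ differ by at most $V(\omega_H)$. Integrate their difference against $ex^{e-1}$, use Markov's inequality outside $[-T,T]$, and average over the anchor. For $q>e$ this gives
\[
cN^{-\kappa_\gamma(H)}\le2T^e\,\E V(\omega_H)+C_qT^{e-q}.
\]
Choose $T$ so that the last term is half the left side. Then $\E V(\omega_H)\ge c'N^{-\kappa_\gamma(H)q/(q-e)}$, and $q$ is arbitrary.
\end{proof}

\section{Reduction to a Range of Frequencies}
\label{app:fourier}

From now on $\delta>0$ is small and $N$ is large. All bounds are uniform in the anchor, in the frequency $\theta$, and in graphons satisfying (A1)--(A3). Multiplicative constants may depend on $\delta$, but the constant in an exponent $C\delta$ does not. A quantity is \emph{negligible} if it is $O(N^{-m})$ for every $m$.

Let $Z_W(\theta)=\E[e^{\ii\theta S}\mid W]$ and $\Phi_a(\theta)=\E Z_{W_a}(\theta)$. The variable $S$ is an integer with $|S|\le N^2$. Fourier inversion and the $L^1$ bound for the Dirichlet kernel give
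\begin{equation}\label{eq:inversion}
V(\omega)\le C\log N\sup_{|\theta|\le\pi}|\Phi_1(\theta)-\Phi_0(\theta)| .
\end{equation}

\begin{lemma}[Edge noise]\label{lem:noise}
Let $\theta_N=\log N/(N\sqrt\rho)$. If $\theta_N\le|\theta|\le\pi$, then $Z_W(\theta)$ is negligible.
\end{lemma}

\begin{proof}
Write $W_{ij}=W(U_i,U_j)$. Conditioning on the latent variables gives
\begin{equation}\label{eq:Z}
Z_W(\theta)=\E_U\prod_{i<j}\bigl\{1+(e^{\ii\theta b_{ij}}-1)\rho W_{ij}\bigr\}.
\end{equation}
The squared modulus of a factor is $1-2\rho W_{ij}(1-\rho W_{ij})(1-\cos\theta)$. By (A1) and the bounded differences inequality, $\sum_{i<j}W_{ij}(1-W_{ij})\ge\eta N^2/4$ except with probability $e^{-cN}$. Hence $|Z_W(\theta)|\le e^{-c\theta^2\rho N^2}+e^{-cN}$.
\end{proof}

For $|\theta|\le\theta_N$ define
\[
\beta=|\theta|\rho N,\qquad v_i=\theta\rho r_i,\qquad Q=\theta\rho\sum_{i<j}b_{ij}g(U_i,U_j),\qquad R=\sum_{i<j}R_{ij},
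\]
where $R_{ij}=\log\{1+(e^{\ii\theta b_{ij}}-1)\rho W_{ij}\}-\ii\theta b_{ij}\rho W_{ij}$. Then $|v_i|\le\beta\le\sqrt\rho\log N$, $\operatorname{Re}R_{ij}\le0$, and $|R_{ij}|\le C\theta^2\rho\le CN^{-2}\log^2N$. By \eqref{eq:hoeffding} and \eqref{eq:Z},
\begin{equation}\label{eq:split}
Z_W(\theta)=e^{\ii\theta\rho p\sum_{i<j}b_{ij}}\;\E_U\exp\Bigl\{\ii\sum_iv_if(U_i)+\ii Q+R\Bigr\}.
\end{equation}

We will replace some $U_i$ by Gaussian variables. Let $G_1,\dots,G_N$ be independent isonormal processes on $L^2[0,1]$, independent of the $U_i$, and let each $X_i$ be either $U_i$ or $G_i$. For $\varphi$ of mean zero, $\varphi(X_i)$ means $\varphi(U_i)$ or $G_i(\varphi)$. Both versions are centered and have covariance $\langle\varphi,\varphi'\rangle$. For a kernel $k$ that integrates to zero in each argument, and $i\ne j$, define $k(X_i,X_j)$ by applying this rule in each argument. For two Gaussian arguments it is a decoupled double Wiener integral.

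\begin{lemma}[Moment bounds]\label{lem:moments}
For bounded $\varphi_i$ and $k_{ij}$ as above, any choice of the $X_i$, and $q\ge2$,
\[
\Bigl\|\sum_i\varphi_i(X_i)\Bigr\|_q^2\le C_q\sum_i\|\varphi_i\|_\infty^2,
\qquad
\Bigl\|\sum_{i<j}k_{ij}(X_i,X_j)\Bigr\|_q^2\le C_q\sum_{i<j}\|k_{ij}\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
For a single term this is Gaussian hypercontractivity, conditionally on the $U_i$. The inequalities of Burkholder and Minkowski give $\|\sum D_j\|_q^2\le C_q\sum\|D_j\|_q^2$ for martingale differences $D_j$. Apply this once to the first sum. In the second, apply it in $j$ and then in $i$.
\end{proof}

\begin{lemma}[Degree fluctuations]\label{lem:degree}
If $|\theta|\le\theta_N$ and $\sum_i(1-|\chi(v_i)|^2)\ge N^\delta$, then $Z_W(\theta)$ is negligible.
\end{lemma}

\begin{proof}
Let $J$ index the $\lceil N^{1-\delta/2}\rceil$ largest terms of the sum. These terms add up to at least $N^{\delta/2}$. Let $\Theta$ be the part of $\ii Q+R$ that comes from pairs meeting $J$. Lemma~\ref{lem:moments} gives $\|\Theta\|_q\le C_qN^{-\delta/4}\log^2N$. Both $\Theta$ and $\ii Q+R-\Theta$ have nonpositive real part. Replacing $e^\Theta$ in \eqref{eq:split} by $\sum_{k<M}\Theta^k/k!$ therefore costs at most $\E|\Theta|^M$. This is below any prescribed power of $N$ if the constant $M$ is large enough.

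The Taylor polynomial is a sum of at most $CN^{2M}$ bounded terms, each depending on at most $2M$ nodes. The factor $e^{\ii Q+R-\Theta}$ does not depend on the nodes in $J$. In each term, integrate out the unused nodes of $J$. This produces a product of factors $\chi(v_i)$ with modulus at most $\exp\{-(N^{\delta/2}-2M)/2\}$.
\end{proof}

\section{Sparse Networks and Observed Anchors}
\label{app:sparse}

When $\beta$ is polynomially small, the cumulant series of $S$ can be truncated. We use the following theorem of \citet[Chapter~9]{feray2016}. Suppose that $m$ real variables, bounded by $B$, have a dependency graph of maximum degree less than $D$. Then the $r$th cumulant of their sum has modulus at most $2^{r-1}r^{r-2}mD^{r-1}B^r$.

For complex variables the bound holds with an extra factor $2^r$. Indeed, the cumulant is the value at $(1,\ii)$ of a binary form of degree $r$ whose values on the unit circle obey the real bound. That value is $2^r$ times a Fourier coefficient of the form on the circle.

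\begin{lemma}[Cumulant bound]\label{lem:cumulant}
For all $r\ge1$, $|\cum_r(S\mid W)|\le r!\,N(C\rho N)^r$.
\end{lemma}

\begin{proof}
Let $\theta$ be complex with $|\theta|\le c/(\rho N)$, and recall that $\rho N\ge1$. The logarithms of the factors in \eqref{eq:Z} have modulus at most $Cc/N$. Joining pairs that share a node gives a dependency graph of degree less than $2N$. For small $c$, the $r$th cumulant of the sum of these logarithms is at most $r!\,N2^{-r}$. Its cumulant series thus converges uniformly to a holomorphic logarithm of $Z_W(\theta)$, bounded by $N$. Apply Cauchy's estimates at $\theta=0$.
\end{proof}

\begin{proposition}[Small frequencies]\label{prop:small}
Assume (A1) and (A2). Let $\gamma'\in(0,1]$ and $\kappa=\kappa^*_{\gamma'}>0$. If $|\theta|\le\theta_N$ and $\beta\le N^{-\gamma'/2+\delta}$, then
\[
|\Phi_1(\theta)-\Phi_0(\theta)|\le CN^{-\kappa+C\delta}.
\]
\end{proposition}

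\begin{proof}
\textit{Step 1: matching.} Edges and wedges have cost zero, and their densities are $p$ and $p^2+\tau^2$. Adding disjoint copies of them to a motif leaves its cost unchanged. Moments determine finite signed measures on a compact set, so for bounded Borel $\varphi$,
\begin{equation}\label{eq:match1}
\E[\varphi(p,\tau^2)\,t(H,W_a)]\ \text{ does not depend on $a$ whenever }\kappa_{\gamma'}(H)<\kappa .
\end{equation}
Since $|v_i|\le1$, we have $1-|\chi(v_i)|^2=\E[1-\cos\{v_i(f(U_1)-f(U_2))\}]\ge c\tau^2v_i^2$. By Lemma~\ref{lem:degree}, we may restrict both arms to the event $\tau^2\sum_iv_i^2\le N^{2\delta}$, which depends only on $\tau$. On this event put $u_i=\one\{\tau>0\}|v_i|+N^{-1/2}$. By (A2),
\begin{equation}\label{eq:u}
\sum_iu_i^2\le CN^{2\delta},\qquad\max_iu_i\le CN^{-\gamma'/2+\delta}.
\end{equation}

\textit{Step 2: expansion.} Take $\delta\le\gamma'/4$ and fix an integer $r_0\ge4(\kappa+1)/\gamma'$. By Lemma~\ref{lem:cumulant},
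\[
Z_W(\theta)=\Gamma\exp\{\Xi+O(N^{-\kappa})\},\qquad\Xi=\sum_{r=3}^{r_0}\frac{(\ii\theta)^r}{r!}\cum_r(S\mid W).
\]
Here $\Gamma$ is the normal characteristic function with the conditional mean and variance of $S$. It depends on $W$ only through $(p,\tau^2)$, and $|\Gamma|\le1$.

Expand $\cum_r(S\mid W)$ into joint cumulants of $r$ edge indicators. Such a cumulant vanishes unless the $r$ pairs form a connected multigraph $F$. If $\tau=0$, it also vanishes when $F$ has a leaf, because the indicator of the pendant edge is then independent of the others. We omit those $F$ when $\tau=0$.

Write each remaining cumulant as the usual sum over partitions of the edges of $F$. Within each block of a partition, call one edge of each parallel class \emph{principal} and the others \emph{repeated}. Let $F'$ be the connected multigraph of all principal edges. Let $H$ be the disjoint union of the simple graphs formed by the principal edges of the blocks. Then $H$ arises from $F'$ by splitting vertices, and the product of the block moments is $\rho^{e(H)}t(H,W)$. So $\Xi$ is a sum of boundedly many terms $y\,t(H,W)$, where
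\[
y=\text{const}\cdot\sum_{\iota}\ \prod_{xx'\text{ principal}}\theta\rho\,b_{\iota(x)\iota(x')}\prod_{xx'\text{ repeated}}\theta\,b_{\iota(x)\iota(x')}
\]
and $\iota$ runs over the injections of $V(F)$ into $[N]$.

\textit{Step 3: coefficients.} We claim that
\begin{equation}\label{eq:y}
|y|\le CN^{-\max\{\kappa_{\gamma'}(H),\,\gamma'/2\}+C\delta}.
\end{equation}
If $F'$ is a single edge, then $H$ has cost zero and $|y|\le CN^2\rho|\theta|^3\le CN^{-1/2}\log^3N$.

Otherwise, fix the images of the inner vertices of $F'$, and sum the leaves over the remaining nodes. Remove the requirement that the leaves have distinct images by M\"obius inversion over partitions of the leaves. The sum then factors over classes of leaves that share an image. There are three kinds of class.
\begin{itemize}[leftmargin=*]
\item A single leaf attached at node $i$, with no repeated edge, gives at most $|v_i|+C\beta/N$. This occurs only when $\tau>0$.
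\item A single leaf with a repeated edge gives at most $N\theta^2\rho\le N^{-1}\log^2N$.
\item A class of $m\ge2$ leaves gives at most $N(\beta/N)^m\le N^{-m/2}$.
\end{itemize}
Thus each leaf attached at $i$ contributes at most $Cu_i$, and
\[
|y|\le C(\beta/N)^{e'}\prod_{x\text{ inner}}\sum_iu_i^{\ell_x}\le CN^{-\kappa_{\gamma'}(F')+C\delta},
\]
by \eqref{eq:u} and \eqref{eq:product}. Lemma~\ref{lem:cost} gives $\kappa_{\gamma'}(F')\ge\kappa_{\gamma'}(H)$. If $F'$ is not a wedge, then $\kappa_1(F')\ge1/2$ and \eqref{eq:y} follows. If $F'$ is a wedge, one of its leaves has a repeated edge, since $r\ge3$. Summing over the other leaf first gives $|y|\le CN^{-1}\log^2N\sum_iu_i\le CN^{-1/2+2\delta}$. This proves the claim.

\textit{Step 4: comparison.} For small $\delta$, \eqref{eq:y} gives $|\Xi|\le CN^{-\gamma'/4}$. Replace $e^\Xi$ by its Taylor polynomial of degree $r_0$. Up to $O(N^{-\kappa})$, $Z_W(\theta)$ becomes a sum of boundedly many terms $\varphi(p,\tau^2)\,t(H,W)$, where $H$ may be empty. Additivity of the cost gives $|\varphi|\le CN^{-\kappa_{\gamma'}(H)+C\delta}$. Terms with $\kappa_{\gamma'}(H)<\kappa$ cancel between the arms by \eqref{eq:match1}. The others obey the required bound.
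\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pilot}]
For the first claim we may assume $\kappa^*_1>0$. Let $\omega\in\mathcal A_N$ and $|\theta|\le\theta_N$. We have
\[
1-|\chi(v_i)|^2\ge c(\log N)^{-L}\min\{1,v_i^2\}\ge c(\log N)^{-L}(r_i/N)^2\min\{1,\beta^2\},
\]
where we take $L\ge0$. For $\gamma=0$ this follows from (A3) with $\Lambda=\{0\}$. For $\gamma>0$ it follows from $|v_i|\le1$ and $\tau\ge\eta$. Sum over $i$. If $\beta>N^{-1/2+\delta}$, then $Z_W(\theta)$ is negligible by Lemma~\ref{lem:degree}. Otherwise Proposition~\ref{prop:small} applies with $\gamma'=1$. Lemma~\ref{lem:noise} and \eqref{eq:inversion} finish the argument.

For the second claim, an observed network is one of its two potential outcomes. It therefore suffices to show $\Pr\{Y(a)\notin\mathcal A_N\}\le e^{-cN}$. If $\gamma>0$, Hoeffding's inequality gives $e(Y(a))\le N^2/16$ outside such an event. Then $\sum_ir_i\ge N^2/2$, so $\sum_ir_i^2\ge N^3/4\ge\eta^2N^3$.

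If $\gamma=0$, the degree of node $i$ given $W_a$ and $U_i$ is binomial $(N-1,D(U_i))$, and $\int(1-2D)^2\ge4\eta^2$. By Hoeffding's inequality, except with probability $e^{-cN}$,
\[
\max_i|r_i/N-(1-2D(U_i))|\le\eta/2,\qquad\frac1N\sum_i(1-2D(U_i))^2\ge3\eta^2 .
\]
These two bounds imply $Y(a)\in\mathcal A_N$.
\end{proof}

\section{Dense Networks}
\label{app:dense}

In this appendix $\gamma=0$ and $\kappa=\kappa^*_0>0$. Now $\beta$ can be as large as $\log N$, and the cumulant series need not converge. We instead expand around a Gaussian model, which accounts for paths and cycles of all lengths at once.

\subsection{Decorated Densities}

A \emph{decorated graph} is a finite loopless multigraph $F$, possibly with isolated vertices, with an integer $j_x\ge0$ at each vertex. Its density and order are
\[
s(F,W)=\int\prod_{xy\in E(F)}g(u_x,u_y)\prod_xf(u_x)^{j_x}\,du_x,
\qquad
\ord F=\frac12\sum_x\bigl(\deg x+\min\{j_x,2\}-2\bigr)_+ .
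\]

\begin{lemma}[Matching]\label{lem:match}
If $\ord F<\kappa$ and $\varphi$ is a bounded Borel function, then $\E[\varphi(\nu,\|g\|_2^2)\,s(F,W_a)]$ does not depend on $a$.
\end{lemma}

\begin{proof}
First let $\varphi=p^m$ and let $F$ be simple. Substitute $f=D-p$ and $g(u,u')=W(u,u')-D(u)-D(u')+p$. A factor $D(u_x)$ is a pendant edge at $x$, and a factor $p$ is an isolated edge. So each resulting term is a multiple of some $t(H,W)$. A vertex $x$ of $F$ has at most $\deg x$ edges in $H$ that come from edges of $F$, and at most $j_x$ further edges, all leading to leaves. The new vertices are leaves. Hence $\kappa_0(H)\le\ord F<\kappa$, and the expectations agree.

For multigraphs, we induct on the number of edges minus the number of adjacent pairs, following \citet{borgs2010}. Choose an edge that is parallel to another one. Let $F_k$ be obtained by replacing it by a path of $k$ edges with undecorated interior vertices. Then $\ord F_k=\ord F$, and the induction hypothesis covers $k\ge2$. Let $(\lambda_l,e_l)$ be the nonzero eigenvalues and orthonormal eigenfunctions of $g$. Let $K$ be the bounded kernel obtained by integrating the rest of $F$ with the two ends of the chosen edge fixed. Then
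\[
s(F_k,W)=\sum_l\lambda_l^k\langle e_l,Ke_l\rangle,
\qquad
\sum_l|\lambda_l\langle e_l,Ke_l\rangle|\le\|g\|_2\|K\|_2\le C .
\]
Consider, in each arm, the finite signed measure $\E[p^m\sum_l\lambda_l\langle e_l,Ke_l\rangle\delta_{\lambda_l}]$ on $[-2,2]$. The two measures have equal moments of every order $k-1\ge1$, and neither has an atom at zero. They are therefore equal. Their total masses give the case $k=1$.

Finally, $\int f^j$ and $\|g\|_2^2$ are densities of decorated graphs of order zero, which may be added to $F$ as components. So the claim holds for polynomials in $p$, the numbers $\int f^j$, and $\|g\|_2^2$. These polynomials are dense among continuous functions of $(\nu,\|g\|_2^2)$, which ranges in a compact metric space. The Borel case follows.
\end{proof}

\subsection{Expansion Around the Gaussian Model}

\begin{proposition}[Dense frequencies]\label{prop:dense}
Under (A1)--(A3), $|\Phi_1(\theta)-\Phi_0(\theta)|\le CN^{-\kappa+C\delta}$ for $|\theta|\le\theta_N$.
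\end{proposition}

\begin{proof}
Set $M=2\kappa$ and $K=M+2$. Both are positive integers.

\textit{Step 1: the linear term.} By Lemma~\ref{lem:degree}, we may restrict both arms to the event $\sum_i(1-|\chi(v_i)|^2)\le N^\delta$, which depends only on $\nu$. Write $v_i=\lambda_i+w_i$, where $\lambda_i$ is a nearest point of $\Lambda$, with a fixed rule for ties. Then $e^{\ii\lambda_if}=\chi(\lambda_i)$ almost everywhere. So we may replace $v_i$ by $w_i$ in \eqref{eq:split}, at the price of a unimodular factor that depends only on $\nu$.

Since $|w_i|\le|v_i|\le\log N$, condition (A3) gives $\sum_iw_i^2\le N^{2\delta}$. Call $i$ a \emph{hub} if $|w_i|>N^{-2\delta}$. There are at most $N^{6\delta}$ hubs, and the sum of $|w_i|^3$ over the other nodes is at most one.

\textit{Step 2: the noise term.} Let $c_k(x)$ be the $k$th cumulant of a Bernoulli variable with mean $x$. It is a polynomial of degree $k$, and
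\[
R=\sum_{k=2}^K\frac{(\ii\theta)^k}{k!}\sum_{i<j}b_{ij}^k\,c_k(W_{ij})+O(N^{-\kappa}).
\]
Decompose $c_k(W)=p_k+f_k(u)+f_k(u')+g_k(u,u')$ as in \eqref{eq:hoeffding}. This splits the $k$th term into a constant part $R^{k,0}$, a linear part $R^{k,1}$, and a bilinear part $R^{k,2}$. Give $R^{k,j}$ the order $k-2+j/2$, and give a product of such parts the sum of their orders. By Lemma~\ref{lem:moments}, a part of order $o$ has $L^q$ norm at most $C_qN^{-o}\log^KN$.

The only part of order zero is $R^{2,0}=-\frac{\theta^2}2\binom N2(p-p^2-2\tau^2-\|g\|_2^2)$. Both $R$ and $R^{2,0}$ have nonpositive real part. So the Taylor expansion of $e^R$ about $R^{2,0}$ with $M$ terms has error at most $|R-R^{2,0}|^M$. Up to $O(N^{-\kappa+\delta})$, $Z_W(\theta)$ is therefore a sum of boundedly many expressions
\begin{equation}\label{eq:terms}
\varphi(\nu,\|g\|_2^2)\;\E_U\Bigl[\Psi\prod_ie^{\ii w_if(U_i)}\Bigr],\qquad\Psi=Pe^{\ii Q}.
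\end{equation}
Here $|\varphi|\le C$, and $P$ is a possibly empty product of parts of positive order.

The formulas for $P$ and $Q$ define $\Psi(X_1,\dots,X_N)$ for any choice of $X_i\in\{U_i,G_i\}$, and $Q$ is always real. For $i$ in a set $I$ of at most $M$ nodes, multiply every occurrence of $X_i$ by a scalar $t_i\in[0,1]$. Both $Q$ and the parts $R^{k,j}$ are affine in each $t_i$. By Lemma~\ref{lem:moments}, each derivative in a new variable $t_i$ improves their $L^q$ bounds by a factor $N^{-1/2}$. For example, $\|\partial_{t_i}Q\|_q\le CN^{-1/2}\log N$ and $\|\partial_{t_i}\partial_{t_j}Q\|_q\le CN^{-1}\log N$. Since $|e^{\ii Q}|=1$, Leibniz's rule and H\"older's inequality give, for $k_i\le K$,
\begin{equation}\label{eq:derivative}
\Bigl\|\prod_{i\in I}\partial_{t_i}^{k_i}\Psi\Bigr\|_2\le CN^{\delta-\ord P-\sum_{i\in I}k_i/2}.
\end{equation}

\textit{Step 3: replacement.} Let $T_i$ be the operation of setting $X_i=U_i$ and integrating against the weight $e^{\ii w_if(U_i)}$. Let $A_i$ be the operation of setting $X_i=G_i$ and integrating against
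\[
\psi_i=\chi(w_i)\exp\{\ii\bar w_iG_i(f)+\bar w_i^2\tau^2/2\},
\]
where $\bar w_i=0$ at hubs and $\bar w_i=w_i$ elsewhere. Both weights have mean $\chi(w_i)$. We have $|\psi_i|\le1$ at hubs and $|\psi_i|\le e^{C|w_i|^3}$ elsewhere. By Step~1, every product of these weights over distinct nodes is bounded by a constant.

Put $E_i=T_i-A_i$. Substitute $T_i=A_i+E_i$ for $i=1,2,\dots$ in turn, stopping in each term at the $M$th factor $E_i$. This gives
\begin{equation}\label{eq:telescope}
\prod_iT_i=\sum_{|I|<M}\ \prod_{i\in I}E_i\prod_{j\notin I}A_j
+\sum_{|I|=M}\ \prod_{i\in I}E_i\prod_{\substack{j\notin I\\ j<\max I}}A_j\prod_{j>\max I}T_j .
\end{equation}

We split each $E_i$ in two ways. If $i$ is not a hub, both weights equal $1+\ii w_if(X_i)$ plus a remainder with $L^2$ norm $O(w_i^2)$. These three summands give $E_i=E_{i,0}+E_{i,1}+E_{i,2}$. At a hub, put $E_{i,0}=E_{i,1}=0$ and $E_{i,2}=E_i$. Let $\mu_{i,\ell}$ be the sum of the $L^2$ norms of the two weights in $E_{i,\ell}$. Step~1 gives
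\begin{equation}\label{eq:mu}
\sum_i\mu_{i,\ell}\le CN^{1-\ell/2+6\delta},\qquad\ell=0,1,2 .
\end{equation}

Next, Taylor's formula in $t_i$ writes $\Psi=\sum_{k=0}^K\Pi_i^k\Psi$, where
\[
\Pi_i^k\Psi=\frac{\partial_{t_i}^k\Psi|_{t_i=0}}{k!}\quad(k<K),
\qquad
\Pi_i^K\Psi=\int_0^1\frac{(1-t_i)^{K-1}}{(K-1)!}\,\partial_{t_i}^K\Psi\,dt_i .
\]
For $k<K$, and given the other nodes, $\Pi_i^k\Psi$ is a sum of products of $k$ centered linear forms in $X_i$. The two versions of $X_i$ have the same first and second moments. So $E_{i,0}\Pi_i^k=0$ for $k\le2$, and $E_{i,1}\Pi_i^k=0$ for $k\le1$. Also $E_{i,2}\Pi_i^0=0$, because the full weights have equal means. Only pairs $(k,\ell)$ with $k+\ell\ge3$ remain.

Insert both splittings in \eqref{eq:telescope}, and apply the result to $\Psi$. A term is specified by $P$, a set $I=\{i_1<\dots<i_m\}$, and pairs $(k_1,\ell_1),\dots,(k_m,\ell_m)$. Define its order by
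\[
o=\ord P+\frac12\sum_{l=1}^m(k_l+\ell_l-2).
\]
By \eqref{eq:derivative} and the Cauchy--Schwarz inequality, the term has modulus at most
\[
CN^{\delta-\ord P}\prod_{l=1}^m\mu_{i_l,\ell_l}N^{-k_l/2}.
\]
By \eqref{eq:mu}, its sum over $I$ is at most $CN^{-o+C\delta}$. There are boundedly many choices of $P$, $m$, and the pairs. Hence the terms with $o\ge\kappa$ total $O(N^{-\kappa+C\delta})$. They include all terms with $m=M$, and all terms with some $k_l=K$.

\textit{Step 4: terms of lower order cancel.} Fix $N$, $\omega$, $\theta$, and a term with $o<\kappa$. Every node outside $I$ carries $A_j$, and every $\Pi_i^k$ is a derivative at $t_i=0$. We show that the average of the term over $W_a$ does not depend on $a$. The average includes the factor $\varphi$ of \eqref{eq:terms} and the indicator from Step~1.

Replace $e^{\ii Q}$ by $e^{\ii\zeta Q}$. After the $t_i$ are set to zero, only pairs outside $I$ remain in the exponent. They form a Gaussian chaos of degree two whose variance is bounded uniformly in $W$. By hypercontractivity, this chaos has an exponential moment, uniformly in $W$. The other factors are polynomial in $\zeta$, and all their moments are uniformly bounded. The average is thus holomorphic in a strip about the real $\zeta$-axis, whose width may depend on $N$. To prove equality at $\zeta=1$, it suffices to compare Taylor coefficients at $\zeta=0$.

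We may therefore replace $e^{\ii Q}$ by a power of $Q$. The integrand becomes a finite sum of monomials in $g(X_i,X_j)$, $g_k(X_i,X_j)$, $f_k(X_i)$, and $p_k$, with coefficients that do not depend on $W$. Each factor of $P$ supplies one of $p_k$, $f_k$, $g_k$. The node $i_l$ occurs exactly $k_l$ times in each monomial.

Integrate the Gaussian nodes by the Cameron--Martin and Wick formulas~\citep{janson1997}. The weight $\psi_j$ multiplies by $\chi(w_j)$ and shifts $G_j$ by $\ii\bar w_j\langle f,\cdot\rangle$. Each occurrence of $G_j$ is then paired either with another occurrence of $G_j$ or with $f$. The same holds for the Gaussian halves of the $E_{i,\ell}$, whose weights are combinations of $1$, $G_i(f)$, and $\psi_i$. The result is a combination of integrals, with coefficients that are bounded Borel functions of $\nu$. Their integration variables are of three kinds:
\begin{itemize}[leftmargin=*]
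\item a variable with two occurrences and no decoration;
\item a variable with one occurrence and the decoration $f$;
\item a variable $U_{i_l}$ with $k_l$ occurrences. Its decoration is $1$ if $\ell_l=0$, is $f$ if $\ell_l=1$, and is a uniformly convergent power series in $f$ if $\ell_l=2$.
\end{itemize}
No kernel has the same variable in both arguments, since its arguments came from different nodes. If each occurrence counts as one edge end, these variables contribute at most $\frac12\sum_l(k_l+\ell_l-2)$ to the order of a decorated graph.

It remains to express $p_k$, $f_k$, and $g_k$ through $p$, $f$, and $g$. Each is a combination of terms $c_k(W(u,u'))$, in which $u$ and $u'$ are its own arguments or new integration variables. In a monomial of $c_k(p+f(u)+f(u')+g(u,u'))$, degree plus decoration is at most $k$ at each end. A new variable thus contributes at most $(k-2)/2$ to the order. An existing argument was already counted once, and adds at most $(k-1)/2$. So the factor that came from $R^{k,j}$ adds at most $k-2+j/2$, which is its order.

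Each Taylor coefficient is therefore a uniformly convergent sum of terms $\varphi(\nu,\|g\|_2^2)\,s(F,W)$ with $\ord F\le o<\kappa$. By Lemma~\ref{lem:match}, its expectation is the same in both arms.
\end{proof}

\section{Proofs of the Remaining Results}
\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:anchors} to a motif of minimal cost. This gives the lower bound, and the final claim. The upper bound is trivial if $\kappa^*_\gamma=0$. Otherwise, Lemma~\ref{lem:noise} handles $|\theta|\ge\theta_N$. For $|\theta|\le\theta_N$, use Proposition~\ref{prop:dense} if $\gamma=0$. If $\gamma>0$, use Proposition~\ref{prop:small} with $\gamma'=\gamma$, since $\beta\le N^{-\gamma/2}\log N$. Now \eqref{eq:inversion} gives $V_N\le CN^{-\kappa^*_\gamma+C\delta}\log N$ for every small $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:survive}]
An inner vertex contributes zero to $\kappa_0$ exactly when $(k_x,\ell_x)$ is $(2,0)$, $(1,1)$, or $(0,\ell)$ with $\ell\ge2$. So $\kappa_0(H)=0$ exactly when all components of $H$ are cycles, paths, or stars. The numbers $m_a(H)$ for these $H$ are the mixed moments of the bounded cycle, path, and star densities, and they determine the joint law of those densities. Star densities are the moments of $\nu$. Cycle densities are the power sums of the eigenvalues of order at least three, which determine the nonzero eigenvalues~\citep{lovasz2012}.

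For $\gamma>0$, $\kappa_\gamma(H)=0$ exactly when all components of $H$ are edges or wedges. Their densities are $p$ and $p^2+\tau^2$. A nonzero cost is at least $1/2$ if $\gamma=0$, and at least $\gamma/2$ otherwise. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
(i) Let $\mu=\max_{\mathcal G}\sqrt n|\Delta|/\sigma$. Gaussian anti-concentration states that $\max_{\mathcal G}|Z|$ falls in an interval of length $\mu$ with probability at most $C\mu\sqrt{\log(2|\mathcal G|)}$~\citep[Theorem~3]{cck2015}. Hence
\[
\mathcal P(\mathcal G)\le\Pr\{\max\nolimits_{\mathcal G}|Z|>c_{1-\alpha}-\mu\}\le\alpha+C\mu\sqrt{\log(2|\mathcal G|)} .
\]
The last term tends to zero by Theorem~\ref{thm:main}, or by Theorem~\ref{thm:pilot} for anchors in $\mathcal A_N$.

(ii) Let $H\in\mathcal M$ be a minimizer. By Theorems~\ref{thm:main} and~\ref{thm:anchors},
\[
\Pr\{V(\omega_H)\ge\E V(\omega_H)/2\}\ge\E V(\omega_H)/(2V_N)=N^{-o(1)} .
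\]
With probability tending to one, one of the independent anchors therefore has $V(\omega)\ge N^{-\kappa^*_\gamma-\varepsilon/4}$. Let $\mathcal G$ combine all the anchors with the radii $0,\dots,\binom N2$, so that $\log|\mathcal G|=O(\log N)$.

If the propensity score lies in $[\epsilon_0,1-\epsilon_0]$, the inverse-probability-weighted scores are unbiased for $\Delta(\omega,t)$ and bounded by $1/\epsilon_0$. Reject when one of their averages exceeds $\epsilon_0^{-1}\{2\log(2|\mathcal G|/\alpha)/n\}^{1/2}$ in modulus. By Hoeffding's inequality and a union bound, this test has level $\alpha$. If $n\ge N^{2\kappa^*_\gamma+\varepsilon}$, both the threshold and the standard error are $o(N^{-\kappa^*_\gamma-\varepsilon/4})$, so the power tends to one.
\end{proof}

\end{document}
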